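# FALSE LIMITS OF COORDINATE RELAXATION FOR THE RAYLEIGH FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Rayleigh functional of a symmetric operator with eigenvalues $\lambda_1\le\dots\le\lambda_n$ be decreased one coordinate at a time. We assume that it starts below its values at the basis vectors, that the relaxation multipliers stay away from 0 and 2, and that every coordinate is used infinitely often. We show that the limit need not be an eigenvalue, even when all steps are exact. As the basis, the start and the order of coordinates vary, these false limits fill precisely the interval $(\lambda_2,\lambda_{n-2})$ with the spectrum removed. If $\lambda_3$ does not exceed the mean eigenvalue, orthonormal bases give precisely the part of this set below the mean. For every $n\ge5$, false limits occur on an open set of matrices, with sweep lengths growing at an arbitrarily small exponential rate. For almost every matrix, subexponential growth forces convergence to an eigenvector.

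---

Let $A$ be a symmetric operator in a Euclidean space of dimension $n\ge3$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and mean eigenvalue $\bar\lambda$. One way of solving the equation $Ax=\lambda x$ is to decrease the Rayleigh functional

$$\varphi(x)=(Ax,x)/(x,x)$$

along one basis vector at a time.

For strongly convex functionals, S. Schechter $(^1)$ proved that coordinate relaxation converges in any order in which every index recurs. Rates were obtained by Yu. I. Lyubich $(^2)$ and G. D. Maistrovskii $(^3)$. The note $(^3)$ also announces an analogue for the Rayleigh functional under a localization condition: $\varphi(x_0)$ must lie below the midpoint of the two smallest distinct eigenvalues (see also $(^4)$). In the cyclic order no such condition is needed for the limit of $\varphi$ to be an eigenvalue, although perhaps not the least one $(^{5,6})$. We ask which numbers can be limits when the order is arbitrary and the localization is dropped.

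The closest counterexample we know is that of M. J. D. Powell $(^7)$, in which coordinate descent circles near a nonstationary path where the function is constant. We borrow this picture, but his path consists of coordinate segments, and that is impossible here: each coordinate line has a unique minimizer, and the normalized steps tend to zero. In the convex examples of J. Bolte and E. Pauwels $(^8)$ the iterates fail to converge, but the limiting value is correct.

Fix a basis of unit vectors $e_1,\dots,e_n$. It need not be orthogonal, so the problem $Ax=\lambda Bx$ with $B>0$ is included. Put

$$\hat x=x/\|x\|,\qquad r(x)=Ax-\varphi(x)x,\qquad r_i(x)=(r(x),e_i),\qquad a_i=\varphi(e_i),$$

and let $D=\{x\ne0:\varphi(x)<\min_i a_i\}$. A **coordinate process** is a sequence with $x_0\in D$ and

$$x_{k+1}=x_k+t_ke_i,\qquad t_k=-q_k\frac{r_i(x_k)}{a_i-\varphi_k},\qquad i=i_k,\quad 0\le q_k\le2,\tag{1}$$

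where $\varphi_k=\varphi(x_k)$. Expanding $((A-\varphi_k)x_{k+1},x_{k+1})$ gives

$$(\varphi_k-\varphi_{k+1})\|x_{k+1}\|^2=q_k(2-q_k)\frac{r_i(x_k)^2}{a_i-\varphi_k}.\tag{2}$$

Thus $\varphi_k$ decreases to a limit $\mu$. We write $R=A-\mu I$ and $R_{ij}=(Re_i,e_j)$.

A process is **admissible** if $\liminf q_k(2-q_k)>0$ and every index occurs infinitely often. The limit of an admissible process is **false** if it is not an eigenvalue. We shall use the inequality $\|\hat x-\hat y\|\le2\|x-y\|/\max(\|x\|,\|y\|)$. Together with (1) and (2), it shows that an admissible process satisfies, for large $k$,

$$|r_{i_k}(\hat x_k)|+\|\hat x_{k+1}-\hat x_k\|\le C\sqrt{\varphi_k-\varphi_{k+1}}.\tag{3}$$

The **exact step** $i$ takes $x\in D$ to the minimizer $x'=x+te_i$ of $\varphi$ on this line. It is the only point of the line in $\Sigma_i=\{x\in D:r_i(x)=0\}$. Expansion about $x'$ gives

$$(\varphi(x)-\varphi(x'))\|x\|^2=(a_i-\varphi(x'))t^2,\qquad r_i(x)=-t(a_i-\varphi(x'))\Big(1+\frac{t(x,e_i)}{\|x\|^2}\Big).$$

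So an exact step has the form (1), and, uniformly on closed sublevel sets in $D$,

$$q=1+O(|t|/\|x\|)=1+O(|r_i(\hat x)|).\tag{4}$$

In particular $q_k\to1$ in an **exact process**, that is, one made of exact steps.

For a set $T$ of indices, let $E_T$ be the span of the $e_i$ with $i\in T$, and let $A_T$ be the compression of $A$ to $E_T$. A **stretch** $[k,l]$ of a process uses the indices $i_k,\dots,i_{l-1}$. Its **displacement** is $\|\hat x_k-\hat x_l\|$ and its **drop** is $\varphi_k-\varphi_l$. A sequence of stretches is **wide** if the left ends tend to infinity and the displacements stay away from zero.

The next lemma uses the familiar device of induction on the set of indices (cf. $(^9)$).

**Lemma 1.** *Given a wide sequence of stretches of an admissible process, there exist a set $T$, a wide sequence of substretches using only indices from $T$, and a plane $\Pi$ such that*

$$\Pi\cap E_T\ne\{0\},\qquad (Ru,u)=0,\qquad Ru\perp E_T\qquad(u\in\Pi).$$

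*In particular, $\mu$ is an eigenvalue of $A_T$.*

**Proof.** Choose a minimal set $T$ for which a wide sequence of substretches $[k,l]$ exists. By (3) we may shorten these and pass to a subsequence so that $\hat x_k\to z$, $\hat x_l\to z'$ and $0<\|z-z'\|<1$. Let $\Pi$ be the plane spanned by $z$ and $z'$.

Fix $i\in T$. By minimality, the part of $[k,l]$ before the first use of $i$ has displacement tending to zero. So does the part after the last use. Hence (3) gives $r_i(z)=r_i(z')=0$. Since $\varphi(z)=\varphi(z')=\mu$, we have $R\Pi\perp E_T$.

The plane spanned by $x_k,x_l$ contains the nonzero vector $x_l-x_k\in E_T$. In the limit, $\Pi$ contains a unit vector $v\in E_T$. One of $z,z'$, say $z$, is independent of $v$, and $(Rz,z)=(Rz,v)=(Rv,v)=0$. ∎

**Theorem 1.** *For an admissible process, either $\hat x_k$ converges to an eigenvector, or $\lambda_2\le\mu\le\lambda_{n-2}$ and $\mu$ is an eigenvalue of some $A_T$. Hence every false limit lies in $(\lambda_2,\lambda_{n-2})$, and there are none for $n\le4$.*

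**Proof.** If $\hat x_k$ converges, then by (3) every $r_i$ vanishes at the limit. Otherwise Lemma 1 applies. The form $(Rx,x)$ vanishes on the plane $\Pi$, so $\lambda_2\le\mu$ by the minimax principle. For $i\in T$ we have $R_{ii}>0$ and $R\Pi\perp e_i$. The form is therefore nonnegative on the three-dimensional space $\Pi+\mathbb Re_i$, and $\mu\le\lambda_{n-2}$. ∎

Our main result is that this restriction is the only one.

**Theorem 2.** *Let $\mu\in(\lambda_2,\lambda_{n-2})$ not be an eigenvalue. Then there are a basis and a nonempty open set $G\subset D$ such that, for almost every $x_0\in G$, some admissible exact process starting at $x_0$ has limit $\mu$. The basis can be taken orthonormal if*

$$n(\bar\lambda-\mu)>\max(0,\lambda_3-\mu).\tag{5}$$

In an orthonormal basis we always have $\mu<\min a_i\le\bar\lambda$. When $\lambda_3\le\bar\lambda$, condition (5) is equivalent to $\mu<\bar\lambda$. Theorems 1 and 2 thus give the following.

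**Corollary.** *The false limits of $A$, taken over all bases, form the set $(\lambda_2,\lambda_{n-2})\setminus\operatorname{spec}A$. If $\lambda_3\le\bar\lambda$, the false limits over all orthonormal bases are the points of this set below $\bar\lambda$.*

If $\lambda_1$ is simple, Theorem 1 shows that $\varphi(x_0)<\lambda_2$ is enough localization. A multiple least eigenvalue behaves differently. For the spectrum $1,1,2,2,2$, condition (5) holds for every $\mu\in(1,3/2)$, that is, at every level allowed by the localization condition of $(^3)$. That note does not spell out its statement for the Rayleigh functional. Read as a statement about the processes (1), it needs a further hypothesis, such as simplicity of $\lambda_1$.

We deduce Theorem 2 from an explicit criterion.

**Lemma 2.** *Let $\mu$ be a number for which $R=A-\mu I$ is invertible and all $R_{ii}>0$. Suppose that $e_1,e_2,e_3$ are orthonormal and that the nine numbers $R_{ab}$, $a,b\le3$, are equal. Suppose also that, for each $i\ge4$, one of $R_{i1},R_{i2},R_{i3}$ is nonzero and differs from the other two. Then, for almost every $x_0$ in a nonempty open subset of $D$, some admissible exact process has limit $\mu$.*

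For example, take the adjacency matrix of a triangle with two pendant edges, in the standard basis:

$$A=\begin{pmatrix}0&1&1&1&0\\1&0&1&0&1\\1&1&0&0&0\\1&0&0&0&0\\0&1&0&0&0\end{pmatrix}.$$

Its eigenvalues are $0$, $(-1\pm\sqrt5)/2$ and $(1\pm\sqrt{13})/2$. By Lemma 2, exact coordinate relaxation can drive $\varphi_k$ to $-1$.

**Proof of Lemma 2.** After shifting and scaling $A$, assume $\mu=0$ and $R_{ab}=1$. The letters $a,b$ denote indices from $\{1,2,3\}$. The idea is to move the iterate within a plane on which $\varphi=0$, and to use an index $i\ge4$ only when $r_i$ is nearly zero relative to $\|x\|$.

*(a) Motion in a plane.* Put $f=e_1+e_2+e_3$. Let $\Pi$ be the orthogonal complement of $f$ in $E_{\{1,2,3\}}$, and let $P$ be the orthogonal projection onto $\Pi$. Then $R\Pi\perp E_{\{1,2,3\}}$. The six vectors $e_a-e_b$, $a\ne b$, form a set $V\subset\Pi$ with consecutive angles $\pi/3$. Write

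$$x=u+\xi f+y,\qquad u\in\Pi,\qquad y=\sum_{i\ge4}y_ie_i,$$

$$d_i=PRe_i,\qquad c=PRx=\sum_{i\ge4}y_id_i.$$

The vectors $d_i$, $i\ge4$, are nonzero by hypothesis. They span $\Pi$ because $R$ is invertible.

Let $\xi,y$ be bounded and $\|u\|\to\infty$. Since $(Rx,x)=2(c,u)+O(1)$, we have, uniformly,

$$\varphi(x)=O(1/\|u\|),\qquad \varphi(x)x=2(c,\hat u)\hat u+o(1),\qquad Pr(x)=-c^*(u)+o(1).\tag{6}$$

Here $c^*(u)=2(c,\hat u)\hat u-c$ is the reflection of $c$ in the line of $u$. Also

$$r_a=3\xi+(Ry,e_a)-\varphi(x)(x,e_a),\qquad r_i=(u,d_i)+O(1)\quad(i\ge4).\tag{7}$$

By (4), the exact step $a$ has $t=-r_a+o(1)$, which is bounded. It leaves $y$ and $c$ unchanged. Afterwards $r_a=0$, so $3|\xi|\le\|Ry\|+2\|c\|+1$. Thus $\xi$ stays bounded under any number of such steps, as long as $\|u\|$ is large.

Let $v=e_a-e_b$ and $r_b(x)=0$. Then $r_a=(r,v)=-(c^*,v)+o(1)$. After step $a$ we have $r_b=-(r,v)=(c^*,v)+o(1)$. Hence the **double step** $a,b$ changes $x$ by

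$$(c^*(u),v)\,v+o(1).\tag{8}$$

While $a$ and $b$ alternate, the third coordinate is fixed. So $u$ stays within a bounded distance of a line parallel to $v$.

Call $v\in V$ **descending** at $u$ if $(c^*(u),v)>0$. Let $\alpha$ and $\psi$ be the oriented angles from $c$ to $u$ and to $v$. Then $c^*$ has angle $2\alpha$, so $v$ is descending when $|\psi-2\alpha|<\pi/2$.

Let $\Gamma\subset\Pi\setminus\{0\}$ be a finite polygonal path, each closed edge of which has a direction in $V$ that is descending all along it. By (8), as $L\to\infty$, exact steps with indices $1,2,3$ can make $u$ follow $L\Gamma$ with error $o(L)$.

*(b) Good points.* Suppose that $c\ne0$ and $|\alpha|<\pi/12$. Choose $v\in V$ with $|\psi|\le\pi/6$. On the ray from $u$ in the direction $v$, the norm increases and $\alpha$ moves monotonically towards $\psi$. Therefore $|\psi-2\alpha|\le\pi/3$ on the whole ray. If $\|u\|$ is large, alternating the two corresponding indices carries $u$ to infinity, with $\hat u\to\hat v$.

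Accordingly, call $x$ **good** if $c\ne0$, $|\alpha|<\pi/12$, and

$$|\xi|+\|y\|+\|c\|^{-1}<M,\qquad \|u\|>L(M)$$

for some integer $M$. Here $L(M)$ is chosen so large that $x\in D$, that this run to infinity works, and that the derivatives (9) below are nonzero during the run. The good points form a nonempty open set $G$.

For $i\ge4$, fix $b=b(i)$ such that $R_{ib}$ is nonzero and differs from the other two $R_{ia}$. Let $v',v''$ be the two vectors $e_a-e_b$, and let $u_i\in\Pi$ be a unit vector orthogonal to $d_i$. Put

$$h'=(c^*(u_i),v')(d_i,v'),\qquad h''=(c^*(u_i),v'')(d_i,v'').$$

By the choice of $b$, these are linearly independent linear functions of $c$. Call $c$ **generic** if

- it makes the angle $\pi/6$ with no vector of $V$;
- for every $i\ge4$, $(c,u_i)\ne0$ and the numbers $h',h''$ are independent over $\mathbb Q$.

The nongeneric $c$ lie on countably many lines.

*(c) One stage.* Fix $i\ge4$ and a good point with generic $c$. We claim that finitely many exact steps, using all of $1,2,3,i$ and ending with $b(i)$, lead to another good point at which $|\varphi|$ is as small as we please.

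Choose the sign of $u_i$ so that $(c,u_i)>0$. First run as in (b) until $\|u\|$ is about $L$, where $L\to\infty$. The angle of $u$ tends to some $\alpha_0\in(-\pi/6,\pi/6)$. The angle $\alpha_1$ of $u_i$ lies in $(-\pi/2,\pi/2)$.

For $-\pi/6<\alpha<\pi/2$, the interval $(\alpha,2\alpha+\pi/2)$ is longer than $\pi/3$. So it contains the angle of a vector of $V$. This vector is descending and increases $\alpha$, and it does the same at nearby angles. Symmetrically, $\alpha$ can be decreased when $-\pi/2<\alpha<\pi/6$. By compactness there is a path $\Gamma$ as in (a) from the angle $\alpha_0$ to the angle $\alpha_1$, whose last edge crosses the ray of $u_i$ transversally. (If $\alpha_0=\alpha_1$, begin with a short detour.) Prolong the last edge slightly and follow $L\Gamma$. By (7), along this edge $r_i$ passes by bounded increments from large values of one sign to large values of the other.

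Define $\rho$ by

$$c-\rho\,d_i/R_{ii}=(c,u_i)u_i,$$

and fix $\varepsilon>0$. Suppose $h'>0$; the other case is symmetric. Since $h''/h'$ is irrational, the numbers $m'h'+m''h''$ with integers $m',m''\ge1$ are $\varepsilon$-dense in some half-line $[K,\infty)$. We can stop on the last edge, adding a step $b$ if necessary, so that

$$r_b=0,\qquad K\le\rho-r_i\le K',$$

with $K'$ independent of $L$. At this point $\hat u=u_i+o(1)$.

By (6) and (8), the two double steps ending in $b$ now change $r_i$ by $h'+o(1)$ and $h''+o(1)$. A bounded number of them therefore gives $|r_i-\rho|<2\varepsilon$. Make the step $i$. It has $t=-r_i/R_{ii}+o(1)$, leaves $u$ unchanged, and replaces $c$ by $(c,u_i)u_i+O(\varepsilon)$. Finish with the step $b$. For small $\varepsilon$ and large $L$ the resulting point is good, and $\varphi=O(1/L)$. This proves the claim.

*(d) Keeping $c$ generic.* On $\Sigma_i$ the derivative of $r_i$ along $e_i$ equals $a_i-\varphi>0$. Thus $\Sigma_i$ is a smooth hypersurface, locally a graph over the other coordinates. The exact step $i$ is the projection onto it along $e_i$, and is a submersion $D\to\Sigma_i$. Its restriction to $\Sigma_j$ is a local diffeomorphism wherever

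$$\partial_{e_i}r_j=R_{ij}-\varphi(x)(e_i,e_j)-2r_i(x)(x,e_j)/\|x\|^2\tag{9}$$

is nonzero.

We omit immediate repetitions of an index, since they are idle. Then any two consecutive indices $j,i$ in our construction have $R_{ij}\ne0$, and $r_i$ is bounded when the step $i$ is made. So (9) equals $R_{ij}+o(1)\ne0$. Consequently the composition of the steps made up to the end of any stage is a submersion at $x_0$ into some $\Sigma_b$.

The points of $\Sigma_b$ with nongeneric $c$ form a null set, because the $y_i$ are among the local coordinates and $y\mapsto c$ is onto $\Pi$. For each finite word of indices ending in some $b$, discard the points $x_0$ at which the composition is a submersion and has its value in this null set. Discard also those $x_0$ whose own $c$ is nongeneric. Altogether we have discarded a null set.

From every remaining $x_0\in G$, the stage (c) can be repeated indefinitely, with $i$ running cyclically through $4,\dots,n$. Arrange that $|\varphi|<1/m$ after the $m$-th stage. The process is admissible and its limit is $0$. ∎

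**Proof of Theorem 2.** Let $g_1,\dots,g_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Choose a nonzero vector with $(Ru,u)=0$ in each of the planes $\operatorname{span}(g_1,g_n)$ and $\operatorname{span}(g_2,g_{n-1})$. Choose also a unit vector $g\in\operatorname{span}(g_3,\dots,g_{n-2})$ with $(Rg,g)>0$. On the span $E$ of these three vectors,

$$(Rx,x')=(Rg,g)(x,g)(x',g).$$

Take an orthonormal basis $e_1,e_2,e_3$ of $E$ with $(e_a,g)=1/\sqrt3$. Then all $R_{ab}$ equal $(Rg,g)/3$.

The three vectors $R(e_a-e_b)$, $a<b$, are nonzero and lie in $E^\perp$. Complete the basis by unit vectors from the open cone $(Re,e)>0$, each orthogonal to none of these three. For each $i\ge4$ the numbers $R_{i1},R_{i2},R_{i3}$ are then distinct, and Lemma 2 applies.

Under (5) we can choose $g$ with $0<(Rg,g)<n(\bar\lambda-\mu)=\operatorname{tr}R$. The compression of $R$ to $E^\perp$ then has positive trace. Every symmetric operator has constant diagonal in some orthonormal basis, so $E^\perp$ has an orthonormal basis with all $R_{ii}>0$. Since $\dim E^\perp\ge2$, a small rotation of this basis secures the nonorthogonality required above. ∎

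We now ask how long an index must be neglected for a false limit to appear, and whether the phenomenon survives perturbation of the matrix. From here on the basis is the standard basis of $\mathbb R^n$.

Notation: as in $(^3)$, cut the process into **sweeps** $[N_p,N_{p+1}]$. Here $N_0=0$, and each sweep is the shortest stretch from $N_p$ that uses all indices. Put $\ell_p=N_{p+1}-N_p$.

A standard way of allowing unbounded sweeps is the quasi-cyclic condition $\sum1/\ell_p=\infty$, introduced for convex problems by P. Tseng and D. P. Bertsekas $(^{10})$. For almost all matrices much less is needed here.

**Theorem 3.** *Suppose that $A_{T'}$ and $A_T$ have no common eigenvalue whenever $\varnothing\ne T'\subsetneq T$. This holds for almost every symmetric matrix. Then, for every admissible process with $\liminf\ell_p^{1/p}=1$, the sequence $\hat x_k$ converges to an eigenvector.*

**Proof.** To see that the hypothesis is generic, fix $T'\subsetneq T$ and $j\in T\setminus T'$. Take $A_T$ diagonal with distinct entries, and then fill its $j$-th row and column with ones. This matrix has no eigenvalue in common with $A_{T'}$. So the resultant of the two characteristic polynomials is not identically zero.

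Suppose that $\mu$ is false, and put $\Delta_k=\varphi_k-\mu$. Then $\|r(\hat x_k)\|$ stays away from zero. On the other hand, by (3), each $r_i(\hat x_k)$ is small somewhere in each late sweep. Hence each late sweep contains a stretch of displacement at least some $\varepsilon_0>0$. By (3) and the Cauchy inequality,

$$\varepsilon_0^2\le C\ell_p\Delta_{N_p}.$$

Thus $\Delta_{N_p}$ is positive and cannot decay geometrically. So $\Delta_{N_{p+1}}/\Delta_{N_p}\to1$ along a subsequence. Applying Lemma 1 within these sweeps, we get a set $T$ with $\mu\in\operatorname{spec}A_T$. We also get stretches $[k,l]$, using only indices from $T$, with displacement at least $3\varepsilon>0$ and drop $o(\Delta_k)$.

Put $\rho_{T'}(j)=\max_{i\in T'}|r_i(\hat x_j)|$. Let $[j,m]$ use only indices from $T'$, and project the identity

$$(A-\varphi_j)(x_j-x_m)=r(x_j)-r(x_m)+(\varphi_j-\varphi_m)x_m$$

onto $E_{T'}$. This gives

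$$\operatorname{dist}(\varphi_j,\operatorname{spec}A_{T'})\,\|\hat x_j-\hat x_m\|\le C\big(\rho_{T'}(j)+\rho_{T'}(m)+\varphi_j-\varphi_m\big).\tag{10}$$

We claim that a late stretch with drop $\delta$, whose set of indices is $T'\subsetneq T$, has displacement at most $C\sqrt\delta$. Argue by induction on $|T'|$. The parts before the first use and after the last use of any $i\in T'$ involve fewer indices. By (3), therefore, $\rho_{T'}\le C\sqrt\delta$ at both ends. Since $\mu\notin\operatorname{spec}A_{T'}$, inequality (10) proves the claim.

Cut $[k,l]$ from the left into shortest blocks that use all of $T$, leaving a remainder of displacement $o(1)$. By the claim and (3), a block with drop $\delta$ has displacement at most $C\sqrt\delta$, and $\rho_T\le C\sqrt\delta$ at its left end.

Consider the blocks that start within $\varepsilon$ of $\hat x_k$. For them $\sum\sqrt\delta$ is bounded below, while $\sum\delta=o(\Delta_k)$. So one of them has $\sqrt\delta=o(\Delta_k)$. The same holds for the blocks that start within $\varepsilon$ of $\hat x_l$. We obtain two times $j<m$ in $[k,l]$ with

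$$\|\hat x_j-\hat x_m\|\ge\varepsilon,\qquad \rho_T(j)+\rho_T(m)=o(\Delta_k).$$

But $\operatorname{dist}(\varphi_j,\operatorname{spec}A_T)=\Delta_j\sim\Delta_k$, which contradicts (10). Hence $\mu$ is an eigenvalue of $A$.

If $\hat x_k$ did not converge, Lemma 1 would give a set $T$ with $\mu\in\operatorname{spec}A_T$. By hypothesis $T$ would contain all indices, so that $R\Pi=\{0\}$. Then $\Pi$ would contain an eigenvector with last coordinate zero, contrary to the hypothesis. So $\hat x_k$ converges, and by (3) its limit is an eigenvector. ∎

The growth condition in Theorem 3 is sharp.

**Theorem 4.** *For every $n\ge5$ and $\eta>0$ there is a nonempty open set of symmetric $n\times n$ matrices with the following property. For each matrix in it, and each $x_0$ in a nonempty open set depending on the matrix, some admissible exact process has a false limit and satisfies $\ell_p=O((1+\eta)^p)$.*

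**Proof.** *(a) The matrices.* Fix $0<\tau\le1/10$ with $(1-5\tau)^{-(n-2)}\le1+\eta$. Let $\mu$ be the smaller eigenvalue of the leading $2\times2$ block of $A$, and let $v\in E_{\{1,2\}}$ be a unit eigenvector of the block for $\mu$. Put $R=A-\mu I$ and $w=Rv$, so that $w_1=w_2=0$. We require two conditions.

(i) $R$ is invertible, all $R_{ii}>0$, and $0<w_i^2<R_{ii}/100$ for $i\ge3$. The number $\gamma=1/(v_1^2R_{11})=1/(v_2^2R_{22})$ lies in $(1,3)$.

(ii) There is a unit vector $z\perp v$ such that

$$(Rz,z)=0,\qquad (Rz)_1=(Rz)_2=0,\qquad (Rz)_i=-s_iw_i\quad(i\ge3),$$

where the numbers $s_i\in(-\tau,\tau)$ are distinct.

These conditions are open. Indeed, the space $Z=\{v,Re_1,Re_2\}^\perp$ depends continuously on $A$. Also $z\notin E_{\{1,2\}}$, since otherwise $z$ would be parallel to $v$. If $Rz$ were orthogonal to $Z$, it would be orthogonal to $Z+\mathbb Rv=\{Re_1,Re_2\}^\perp$, forcing $z\in E_{\{1,2\}}$. So $z$ is a regular zero of the form $(Rx,x)$ on $Z$, and it persists under perturbation.

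To satisfy the conditions, choose distinct $s_i\in(-\tau,\tau)$. In $\mathbb R^{n-2}$ take $w=\beta(1,\dots,1)$, $g=-\beta(s_3,\dots,s_n)$, and a unit vector $z$ orthogonal to both. With $v=(1,1)^\top/\sqrt2$, put

$$A=R=\begin{pmatrix}B&vw^\top\\ wv^\top&I-zz^\top+gz^\top+zg^\top\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Then $\gamma=2$, $Rv=w$ and $Rz=g$, and the inequalities in (i) hold for small $\beta>0$. The form of $R$ vanishes on $\operatorname{span}(v,z)$ and is positive definite on its orthogonal complement. Hence any vector in $\ker R$ lies in $\operatorname{span}(v,z)$. Since $w$ and $g$ are independent, $R$ is invertible.

*(b) One passage.* Fix a matrix satisfying (i) and (ii), and shift it so that $\mu=0$. On the line $z+sv$ we have $\varphi=r_1=r_2=0$ and $r_i=w_i(s-s_i)$. We shall shuttle along this line, using the index $i$ near $s=s_i$. Put

$$s=(x,v),\qquad c=(x,w),\qquad \sigma=(r(x),v)=c-\varphi(x)s,\qquad y=(0,0,x_3-z_3,\dots,x_n-z_n).$$

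Order $3,\dots,n$ cyclically. If $j$ follows $i$, put $\kappa_i=\operatorname{sign}(s_i-s_j)$. Fix a small $\varepsilon>0$; the constants in $O(\cdot)$ below depend only on the matrix and $\tau$. Say that $x$ is **in position $i$** if, with $\Delta=\varphi(x)$,

$$r_2(x)=0,\qquad 0<\Delta<\varepsilon,\qquad \|y\|<\varepsilon,\qquad |s-s_i|<\sqrt\varepsilon,\qquad \tfrac12<\kappa_ic/\Delta<1.$$

Start in position $i$ and alternate the exact steps $1,2$. They change neither $y$ nor $c$. Suppose $s_j>s_i$; the other case is symmetric. Let $f\perp v$ be the other unit eigenvector of the leading block. Both coordinates of $f$ are nonzero.

As long as $|s|\le\tau$ and $\Delta/2\le\varphi\le\Delta$, the equation $r_1=0$ or $r_2=0$ determines the $f$-component of $x$ up to $O(\varepsilon)$. So $x=z+sv+O(\varepsilon)$. Moreover,

$$-1.1\Delta\le\sigma\le-0.4\Delta.$$

Before a step $a\in\{1,2\}$ we have $r_a=\sigma/v_a$. By (2) and (4), the step has $t=-\sigma/(v_aR_{aa})+O(\Delta^2)$, and it changes $\varphi$ and $\sigma$ by $O(\Delta^2)$. Thus every step increases $s$, and a double step changes $x$ by

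$$-\gamma\sigma v+O(\Delta^2).\tag{11}$$

Let $x$ be the initial point and $x'$ a later one. The first two coordinates of both $Rx$ and $Rx'$ are $O(\Delta)$. Hence $x'-x=(s'-s)v+O(\Delta)f$, and

$$(Rx',x')-(Rx,x)=(R(x+x'),x'-x)=2c(s'-s)+O(\Delta^2).$$

Since $\|x'\|^2=1+s'^2+O(\varepsilon)$, and likewise for $x$, it follows that

$$\big(1-\varphi(x')/\Delta\big)\|x'\|^2=(s'-s)\big(s+s'-2c/\Delta\big)+O(\varepsilon).\tag{12}$$

The last factor lies in $[0.8,\,2.2]$. Therefore $\varphi(x')\ge(1-4.5\tau)\Delta\ge0.55\Delta$. A single step lowers $\varphi$ by only $O(\Delta^2)$, so the bound $\varphi\ge\Delta/2$ is never lost. The run thus continues beyond $s_j$.

Along the run, consider

$$Q=c-\frac{w_jr_j}{R_{jj}}-\frac34\kappa_j\varphi=-\frac{w_j^2}{R_{jj}}(s-s_j)+O(\varepsilon).$$

This quantity changes sign. By (11) and (i), a double step changes it by at most $0.033\Delta+O(\Delta^2)<\Delta/25$. Stop when $|Q|<\Delta/25\le0.08\varphi$. Then $r_j=O(\Delta)$ and $s=s_j+O(\varepsilon)$.

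Now make the exact steps $j$ and $2$. They change $x$ by $O(\Delta)$ and $\varphi$ by $O(\Delta^2)$. They replace $c$ by

$$c-w_jr_j/R_{jj}+O(\Delta^2)=\tfrac34\kappa_j\varphi+Q+O(\Delta^2).$$

The new point is therefore in position $j$, provided that $\|y\|$, which has changed by $O(\Delta)$, is still below $\varepsilon$. By (12), the new value $\Delta'$ of $\varphi$ satisfies

$$(1-5\tau)\Delta\le\Delta'\le\vartheta\Delta,\tag{13}$$

with a fixed $\vartheta<1$. By (11), the passage took $O(1/\Delta)$ steps.

*(c) Iteration.* By (13), the total change of $y$ over any number of passages is $O(\Delta_0)$, where $\Delta_0$ is the initial value of $\varphi$. So the passages can be repeated forever from any point in position 3 with $\|y\|<\varepsilon/2$ and $\Delta_0$ sufficiently small.

Such points exist. At $x^*=z+s_3v$ the functions $\varphi$, $c$, $r_2$ vanish. Their gradients there span the same space as the independent vectors $Rx^*,Rv,Re_2$, so these functions take all sufficiently small triples of values near $x^*$. The points in question thus form a nonempty open subset of $\Sigma_2$. Take $x_0$ in its preimage under the exact step 2, and begin with that step.

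By (13), $\varphi_k\to0$, which is not an eigenvalue of $R$. Any $n-2$ consecutive passages use all indices. Hence the lower bound in (13) gives

$$\ell_p\le N_{p+1}=O\big((1-5\tau)^{-(n-2)p}\big)=O((1+\eta)^p).\qquad∎$$

In Theorems 2 and 4 the order of coordinates depends on the starting point. Two questions remain open here. The first is which $\mu\in(\lambda_2,\lambda_3)$ with $0<n(\bar\lambda-\mu)\le\lambda_3-\mu$ are false limits in orthonormal bases. The second is whether subexponential sweeps exclude false limits for the exceptional matrices of Theorem 3.

## CITED LITERATURE

1. S. Schechter, Trans. Amer. Math. Soc., **104**, No. 1, 179 (1962).
2. Yu. I. Lyubich, Dokl. Akad. Nauk SSSR, **173**, No. 1, 37 (1967).
3. G. D. Maistrovskii, *Local relaxation theory for nonlinear equations*, Dokl. Akad. Nauk SSSR (1967); English translation, SovietRxiv, ru-196701.86438.
4. Yu. I. Lyubich, G. D. Maistrovskii, Russian Math. Surveys, **25**, No. 1, 57 (1970).
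5. W. Kahan, *Relaxation methods for an eigenproblem*, Report CS-44, Stanford University, 1966.
6. A. Ruhe, Math. Comp., **28**, 695 (1974).
7. M. J. D. Powell, Math. Programming, **4**, 193 (1973).
8. J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.
9. I. Amemiya, T. Ando, Acta Sci. Math. (Szeged), **26**, 239 (1965).
10. P. Tseng, D. P. Bertsekas, Math. Programming, **38**, 303 (1987).
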